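# Nested sums of resolvents in Hadamard spaces can fluctuate exponentially often

Claude

*Autonomous unpublished manuscript*

**Abstract**
Izuchukwu, Mebawondu, Aremu, Abass and Mewomo approximate a common zero of $N$ monotone operators in an Hadamard space by an implicit scheme built on a nested convex combination of resolvents. We study this scheme for subdifferentials, with a constant anchor within distance $1$ of the solution set, nonincreasing anchor weights $\alpha_n\to0$ and nondecreasing resolvent parameters $\lambda_n$. In a Hilbert space the iterates make at most $\varepsilon^{-2}$ jumps of size $\varepsilon$ for all such parameters. We prove that, for $N\ge3$ and any positive weights, a polynomial bound holds over all Hadamard spaces if and only if an explicit measure of the growth of $\lambda_n$ relative to $1/\alpha_n$ is finite. When it is infinite, $\exp(c/\varepsilon)$ jumps can occur, and a single sequence of iterates can have infinite $p$-variation for every $p$. For $\alpha_n=1/(n+1)$ and $\lambda_n=n^\kappa$ with $\kappa$ large, the worst-case quadratic variation has order $\kappa$, up to a factor $\log^3\kappa$.

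**Keywords** Resolvents · Minimization problems · Implicit iterations · Fluctuations · Metastability · CAT(0) space

**Mathematics Subject Classification** 47H09 · 47J25 · 53C23 · 90C25

## 1 Introduction

An Hadamard space is a complete geodesic metric space $X$ whose triangles satisfy the CAT(0) comparison inequality. Convex functions on such a space have well-behaved resolvents, so proximal methods can be applied to the problem

$$\text{find } x\in\Gamma:=\bigcap_{i=1}^N\operatorname{argmin}f_i, \tag{1.1}$$

where the $f_i$ are proper, convex and lower semicontinuous, and $\Gamma\neq\emptyset$. Many of these methods descend from the implicit scheme of Browder [4],

$$x_n=\alpha_nu\oplus(1-\alpha_n)Tx_n, \tag{1.2}$$

in which $T$ is nonexpansive and $u\in X$ is an anchor.

Computable rates of convergence are in general unavailable for (1.2) (see [16]). One therefore asks for rates of metastability or, more strongly, for a bound on the number of jumps of size $\varepsilon$, called $\varepsilon$-fluctuations [13]. If $\alpha_n$ decreases and $u$ is within distance $1$ of a fixed point, an argument of Halpern [7] gives the bound $\varepsilon^{-2}$. Kohlenbach [10] used this argument to obtain a rate of metastability in Hilbert spaces, and Kohlenbach and Leuştean [11, Proposition 9.3] carried it over to CAT(0) spaces. Sipoş [17] treated the resolvent curve of a single operator. Estimates for implicit schemes are also the input for the quantitative results on viscosity methods in [6,12].

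For a finite family of monotone operators, Izuchukwu et al. [8] introduced an implicit viscosity scheme. For subdifferentials, with a constant anchor and no additional nonexpansive mapping, it reads

$$\begin{cases}y_n=\beta_0x_n\oplus\beta_1J^1_{\lambda_n}x_n\oplus\cdots\oplus\beta_NJ^N_{\lambda_n}x_n,\\ x_n=\alpha_nu\oplus(1-\alpha_n)y_n.\end{cases} \tag{1.3}$$

Here $J^i_\lambda$ is the resolvent of $f_i$, and the sum is bracketed from the left. Their strong convergence result [8, Corollary 3.4] asks only that $\lambda_n$ be bounded away from zero, and places no restriction on its growth.

We ask how far this result can be strengthened to a fluctuation bound. Throughout, the weights $\beta_0,\dots,\beta_N$ are positive with sum $1$. The parameters are always *monotone*: $\alpha_n\in(0,1)$ is nonincreasing and tends to $0$, and $\lambda_n>0$ is nondecreasing. In Hilbert spaces the bound $\varepsilon^{-2}$ then remains valid for (1.3). It is also valid in every Hadamard space if all the convex combinations in (1.3) are replaced by one barycenter (Proposition 2.7).

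For (1.3) itself the answer is different. Put

$$r_n=\frac{\alpha_n}{1-\alpha_n},\qquad \ell_n=\min\Big\{1,\log\frac{\lambda_{n+1}}{\lambda_n}\Big\},\qquad \Lambda_n=\sum_{j\ge n,\ r_{j+1}\ge r_n/2}\ell_j, \tag{1.4}$$

and let $\Lambda=\sup_n\Lambda_n$ and $\Lambda_\infty=\limsup_n\Lambda_n$. Thus $\Lambda_n$ measures how many scales the resolvent parameter visits while $r_n$ halves. Each $\Lambda_n$ is finite, so $\Lambda$ and $\Lambda_\infty$ are finite or infinite together. With $d(u,\Gamma)\le1$, we prove the following.

- The quadratic variation of $\{x_n\}$ is at most $82(1+\Lambda)$ (Theorem 3.5).
- If $N\ge3$ and $\Lambda_\infty$ is large and finite, the quadratic variation can be as large as $c\Lambda_\infty/\log^3\Lambda_\infty$ (Theorem 3.6).
- If $N\ge3$ and $\Lambda=\infty$, there can be $\exp(c/\varepsilon)$ fluctuations for every small $\varepsilon$. Moreover, one problem can have iterates of infinite $p$-variation for every $p$ (Corollary 3.7).

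The constants $c>0$ depend only on the weights.

The closest earlier example is due to Lytchak and Petrunin [15]. They used a cone over a twisted solid torus to show that cyclic projections onto sets with no common point need not be asymptotically regular. The space in Lemma 3.1 is a variant of their cone. In our setting there is a common minimizer and the iterates converge. We use the twist to make the nested sum of three resolvents act with a large skew-symmetric part and little dissipation. The exponential then comes from the logarithmic norm of triangular truncation [14], which Feischl [5] has related to the increments of nested Galerkin approximations.

## 2 Preliminaries

Throughout, $X$ is an Hadamard space. The point $tx\oplus(1-t)y$ lies on $[x,y]$ at distance $(1-t)d(x,y)$ from $x$.

**Definition 2.1** [2] The quasilinearization is

$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\big(d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\big).$$

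It is symmetric, changes sign when an arrow is reversed, and is additive under concatenation of arrows.

**Lemma 2.2** [1,2,3] *For all points of $X$ and $t\in[0,1]$:*

(i) $d^2(tx\oplus(1-t)y,z)\le td^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)$;

(ii) $d(tx\oplus(1-t)y,\,tx'\oplus(1-t)y')\le td(x,x')+(1-t)d(y,y')$;

(iii) $|\langle\overrightarrow{ab},\overrightarrow{ce}\rangle|\le d(a,b)\,d(c,e)$.

**Definition 2.3** [1] The resolvent of a proper convex lower semicontinuous function $f$ sends $x$ to the unique minimizer $p=J_\lambda x$ of $\lambda f+\frac12d^2(x,\cdot)$.

The resolvent is nonexpansive, and Lemma 2.2(i) gives

$$\lambda\big(f(p)-f(z)\big)\le\langle\overrightarrow{xp},\overrightarrow{pz}\rangle\qquad(z\in X). \tag{2.1}$$

In particular, it is the resolvent of $\partial f$ in the sense of [8,9].

**Definition 2.4** A *problem* consists of an Hadamard space $X$, an anchor $u\in X$, and functions $f_1,\dots,f_N$ as in (1.1). We normalize $\min f_i=0$ and put $D=d(u,\Gamma)$. We also put $f_0=0$, so that $J_\lambda^0$ is the identity. With $B_j=\beta_0+\dots+\beta_j$, the nested sum of [8, Remark 2.17] is $S_\lambda x=y^{(N)}$, where

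$$y^{(0)}=x,\qquad y^{(j)}=\frac{B_{j-1}}{B_j}y^{(j-1)}\oplus\frac{\beta_j}{B_j}J^j_\lambda x.$$

Lemma 2.2 and induction give

$$d^2(S_\lambda x,z)\le\sum_{i=0}^N\beta_id^2(J^i_\lambda x,z),\qquad d^2(S_\lambda x,S_{\lambda'}x')\le\sum_{i=0}^N\beta_id^2(J^i_\lambda x,J^i_{\lambda'}x'). \tag{2.2}$$

Hence $S_\lambda$ is nonexpansive. By the contraction principle, for $r,\lambda>0$ the equation

$$x=\frac r{1+r}u\oplus\frac1{1+r}S_\lambda x \tag{2.3}$$

has a unique solution $x(r,\lambda)$. The iterates of (1.3) are $x_n=x(r_n,\lambda_n)$. Replacing $d$ by $\theta d$ and each $f_i$ by $\theta^2f_i$ leaves these points unchanged. We call this *rescaling*.

**Definition 2.5** For $p\ge1$, the $p$-variation of $\{x_n\}$ is

$$V_p=\sup_{n_0<\dots<n_J}\ \sum_{j=1}^Jd^p(x_{n_{j-1}},x_{n_j}).$$

The number $\mathcal F_\varepsilon$ of $\varepsilon$-fluctuations is the supremum of those $J$ for which there are indices $n_1<m_1\le n_2<\dots\le n_J<m_J$ with $d(x_{n_j},x_{m_j})\ge\varepsilon$ for all $j$. Clearly $\mathcal F_\varepsilon\le V_p\,\varepsilon^{-p}$.

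**Lemma 2.6** [3, II.11.1, II.4.16, II.3.14, II.1.4]

(i) *Two CAT(1) spaces glued along isometric complete convex subsets form a CAT(1) space.*

(ii) *A compact, locally CAT(1) geodesic space is CAT(1) if it contains no isometrically embedded circle of length less than $2\pi$.*

(iii) *The Euclidean cone over a CAT(1) space is CAT(0).*

(iv) *Local geodesics in a CAT(0) space are geodesics. A CAT(1) space has no nonconstant closed local geodesic of length less than $2\pi$.*

The following standard penalty argument provides the benchmark for our results.

**Proposition 2.7** *Given a problem, let $\hat x_n$ be the minimizer of*

$$\Phi_n(x)=\tfrac12d^2(u,x)+\frac1{r_n}\sum_{i=1}^N\beta_i\min_{p\in X}\big\{\lambda_nf_i(p)+\tfrac12d^2(x,p)\big\}.$$

*Then $\{\hat x_n\}$ has quadratic variation at most $D^2$. The point $\hat x_n$ is the barycenter of $u,J^0_{\lambda_n}\hat x_n,\dots,J^N_{\lambda_n}\hat x_n$ with weights $\alpha_n,(1-\alpha_n)\beta_0,\dots,(1-\alpha_n)\beta_N$. In particular, $\hat x_n=x_n$ if $X$ is a Hilbert space.*

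*Proof* The minima in the sum are continuous convex functions of $x$, and $\Phi_n$ is nondecreasing in $n$. For $n<m$, Lemma 2.2(i) therefore gives

$$\min\Phi_m\ge\Phi_n(\hat x_m)\ge\min\Phi_n+\tfrac12d^2(\hat x_n,\hat x_m).$$

Since $0\le\min\Phi_n\le D^2/2$, the first claim follows by telescoping. Freezing $p=J^i_{\lambda_n}\hat x_n$ in the $i$th minimum gives a majorant of $\Phi_n$ that agrees with it at $\hat x_n$. Hence $\hat x_n$ minimizes $r_nd^2(u,\cdot)+\sum_{i=0}^N\beta_id^2(J^i_{\lambda_n}\hat x_n,\cdot)$, which is the second claim. □

## 3 Main results

We first construct the space. Fix an integer $K\ge2$ and $\omega\in\mathbb C$ with $|\omega|=1$. Let

$$\widetilde Z=\Big\{(\rho,\vartheta,w)\in(0,\infty)\times\mathbb R\times\mathbb C^K:\ |w|\le\tfrac\rho2\big(|\cos\vartheta|+|\sin\vartheta|\big)\Big\}.$$

Give $\widetilde Z$ the length metric for which the map $\Pi(\rho,\vartheta,w)=(\rho e^{\mathrm i\vartheta},w)\in\mathbb C\times\mathbb C^K$ preserves lengths of curves. The screw motion

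$$(\rho,\vartheta,w)\mapsto(\rho,\vartheta+5\pi/2,\omega w) \tag{3.1}$$

is an isometry of $\widetilde Z$.

Let $\widetilde Y=\{\rho^2+|w|^2=1\}\subset\widetilde Z$, with its length metric, and let $Y$ be its quotient by (3.1). Let $Z$ be the Euclidean cone over $Y$, with apex $o$. Then $Z\setminus\{o\}$ is the quotient of $\widetilde Z$ by (3.1), and the quotient map is a local isometry. We write $[\rho,\vartheta,w]$ for the image of $(\rho,\vartheta,w)$.

**Lemma 3.1** *The space $Z$ is a locally compact Hadamard space with the following properties.*

(i) *Let $P,P'\in\widetilde Z$ have angular coordinates differing by less than $\pi$. Suppose that $|w|\le|\zeta|/2$ at every point $(\zeta,w)$ of the Euclidean segment $[\Pi P,\Pi P']$. Then this segment lifts to a curve from $P$ to $P'$ whose image in $Z$ is a geodesic.*

(ii) *For fixed $\vartheta$, the set $\{[\rho,\vartheta,w]:|w|\le\rho/2\}\cup\{o\}$ is convex, and $(\rho,w)$ are Euclidean coordinates on it.*

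*Proof* For $k\in\mathbb Z$, the map $\Pi$ identifies the part $k\pi/2\le\vartheta\le(k+1)\pi/2$ of $\widetilde Z$ with a pointed convex cone minus its apex. So $\widetilde Y$ is a chain of compact convex subsets of open hemispheres, and consecutive pieces are glued along convex subsets. By Lemma 2.6(i), every finite subchain is CAT(1). Thus $Y$ is compact and locally CAT(1).

Suppose that $Y$ has a nonconstant closed local geodesic of length less than $2\pi$, and lift it to $\widetilde Y$. The lift lies in a finite subchain, so it is not closed, by Lemma 2.6(iv). Hence $\vartheta$ changes by at least $5\pi/2$ along it. On $\widetilde Y$ we have $|w|^2\le\rho^2/2$, so $\rho^2\ge2/3$. The length is therefore at least $\frac{5\pi}2\sqrt{2/3}>2\pi$, a contradiction. By Lemma 2.6(ii) and (iii), $Z$ is CAT(0). It is complete and locally compact because $Y$ is compact.

In (i), the segment avoids $\zeta=0$, and it lifts because $|\cos\vartheta|+|\sin\vartheta|\ge1$. The lift is shortest, since $\Pi$ preserves lengths. Its image in $Z$ is a local geodesic, hence a geodesic. Part (ii) follows from (i) and continuity at $o$. □

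On $\mathbb C$ and $\mathbb C^K$ we use the real inner product $(v\,|\,w)=\operatorname{Re}(\bar v\cdot w)$, where $\bar v\cdot w=\sum_k\bar v_kw_k$. The next lemma is a form of the classical logarithmic bound for triangular truncation.

**Lemma 3.2** *For each $K\ge2$ there are a number $H\in[2,7\log K]$ and unit vectors $e_1,\dots,e_K\in\mathbb C^K$ such that*

$$\operatorname{Im}(\bar e_{s'}\cdot e_s)=\frac{\operatorname{sgn}(s-s')}H,\qquad|e_{s+1}-e_s|\ge1.$$

*Proof* The discrete sine expansion of the constant $1$ on $\{1,\dots,K-1\}$ is

$$1=\sum_{k=1}^{K-1}c_k\sin\frac{k\pi l}K,\qquad c_k=\begin{cases}\frac2K\cot\frac{k\pi}{2K},&k\text{ odd},\\0,&k\text{ even}.\end{cases}$$

Put $H=2\sum_kc_k$. Since $0\le c_k\le4/(\pi k)$, we have $2\le H\le\frac8\pi(1+\log K)\le7\log K$. The vectors

$$e_s=\Big(\frac{(-1)^s}{\sqrt2},\ \big(\sqrt{c_k/H}\;e^{\mathrm ik\pi s/K}\big)_{k=1}^{K-1}\Big)$$

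have the required properties. □

We now give the main example.

**Theorem 3.3** *Let $N\ge3$ and fix the weights. There is $c_0>0$, depending only on the weights, such that every $K\ge2$ admits a number $r^*>0$ with the following property. Let $0<r\le r^*$, and let $\mu_1,\dots,\mu_K>0$ satisfy $\mu_{s+1}\ge6\mu_s$. Then there is a problem in a locally compact Hadamard space, with $D\le1$, for which*

$$d\big(x(r,\mu_s),x(r,\mu_{s+1})\big)\ge\frac{c_0}{\log K}\qquad(1\le s<K).$$

*Proof* **Step 1** We reduce to $N=3$. Take $f_i=0$ for $i>3$. Then $S_\lambda x=B_3y^{(3)}\oplus(1-B_3)x$, where $y^{(3)}$ is the nested sum for $f_1,f_2,f_3$ with weights $\beta_i/B_3$. Equation (2.3) says that $x\in[u,S_\lambda x]$ and $d(x,S_\lambda x)=r\,d(u,x)$. So the solution for three functions with parameter $r/B_3$ is the solution for $N$ functions with parameter $r$. From now on $N=3$ and $r\le1$.

**Step 2** We choose the twist. With $H$ and $e_s$ as in Lemma 3.2, put

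$$\delta=\frac{\beta_1^2}{2000H},\qquad\omega=e^{\mathrm i\delta},\qquad L=\frac1{10\delta},\qquad v_s=\delta e_s.$$

Let $\nu_1=1+r/\beta_1$ and $\nu_2=\nu_3=1$. Let $\omega_2=\omega_3=\omega$, and define $\omega_1$ by

$$\beta_0+\beta_1\omega_1+\beta_2\omega_2+\beta_3\omega_3=(1+r)\omega. \tag{3.2}$$

Finally, set

$$\sigma=\frac1{\beta_1}+\frac{L^2}{\nu_1}\,\bar\omega_1(\omega_1-1).$$

As $r\to0$, we have $\omega_1-1\to G(\omega-1)$, where $G=B_1/\beta_1\in[1,1/\beta_1]$. Consequently

$$\operatorname{Re}\sigma\to\frac1{\beta_1}+L^2G(2G-1)(1-\cos\delta)\in\Big(0,\frac2{\beta_1^2}\Big],\qquad\operatorname{Im}\sigma\to L^2G\sin\delta\ge\frac1{200\delta}=\frac{10H}{\beta_1^2}.$$

For all sufficiently small $r$ we therefore have

$$|\omega_1|<\tfrac54,\qquad\operatorname{Im}\sigma>3H\,|\operatorname{Re}\sigma|. \tag{3.3}$$

Put

$$b=\frac{\nu_1\delta^2\operatorname{Im}\sigma}{3H}=\frac{\operatorname{Im}\omega_1}{300H}\in(0,1).$$

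Lemma 3.2 and (3.3) give

$$\big|\nu_1(\sigma v_{s'}\,|\,v_s)-3b\operatorname{sgn}(s-s')\big|\le\nu_1\delta^2|\operatorname{Re}\sigma|\le b. \tag{3.4}$$

**Step 3** We arrange for the partial sums to go once around the apex. Let

$$\xi_0=1,\qquad\xi_1=e^{5\pi\mathrm i/6},\qquad\xi_2=e^{5\pi\m$\mathrm i/3},\qquad\xi_3=(1+r)e^{5\pi\mathrm i/2},$$

and assign the argument $5\pi j/6$ to $\xi_j$. For $j=1,2,3$, define $\zeta_j$ by

$$B_j\xi_j=B_{j-1}\xi_{j-1}+\beta_j\zeta_j. \tag{3.5}$$

The point $\zeta_j$ lies beyond $\xi_j$ on the ray from $\xi_{j-1}$. Since $|\xi_j|\ge|\xi_{j-1}|$, we have $1\le|\zeta_j|\le1+3/\beta_j$. Continuing the argument along this ray assigns to $\zeta_j$ an argument

$$\vartheta_j\in\big(5\pi j/6,\ 5\pi j/6+\pi/6\big).$$

Assign the argument $5\pi/2$ to the point $\mathrm i$. We claim that the five segments

$$[\xi_0,\zeta_1],\quad[\xi_1,\zeta_2],\quad[\xi_2,\zeta_3],\quad[\mathrm i,\zeta_2],\quad[\mathrm i,\zeta_3] \tag{3.6}$$

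lie in $\{|\zeta|>1/4\}$. Indeed, suppose that two points have modulus at least $1$ and arguments differing by at most $5\pi/6$. Then the segment between them has modulus at least $\cos(5\pi/12)>1/4$. This covers the last two segments and each $[\xi_{j-1},\xi_j]$. On $[\xi_j,\zeta_j]$ the modulus is at least $1$.

Put $\eta=\sqrt r$. The assigned arguments at the two ends of each segment in (3.6) differ by less than $\pi$. Hence Lemma 3.1(i) applies to any segment whose first coordinate runs along $\eta$ times one of them, provided that $|w|<\eta/8$ at both ends. It still applies after a small perturbation of the endpoints.

**Step 4** We define the problem. Let

$$(\xi_1',\omega_1')=(1,1),\qquad(\xi_2',\omega_2')=(\xi_3',\omega_3')=(\mathrm i,\omega),$$

and put

$$k_1=(\zeta_1\,|\,\zeta_1-\xi_1')+2b,\qquad k_j=(\zeta_j\,|\,\zeta_j-\xi_j')\quad(j=2,3).$$

These numbers are nonnegative and bounded in terms of the weights alone. Choose $r^*$ so small that (3.3) holds and $rk_j\le1/4$ whenever $r\le r^*$. Then there are $t_j\in[1/2,1]$ with

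$$t_j(1-t_j)=rk_j. \tag{3.7}$$

Let $X=(\mathbb R\times\mathbb C^K)\times Z$ with the $\ell^2$ product metric. On the closed convex cone

$$Q_j=\Big\{(t,v)\in\mathbb R\times\mathbb C^K:\ \frac{L|\omega_j|}{\nu_j}|v|\le\frac{|\zeta_j|}{2t_j}\,t\Big\}$$

define

$$\iota_j(t,v)=\Big[\frac{\eta|\zeta_j|}{t_j}\,t,\ \vartheta_j,\ \frac{\eta L\omega_j}{\nu_j}\,v\Big],\qquad\iota_j(0,0)=o.$$

By Lemma 3.1(ii), $\iota_j$ maps linearly parametrized segments to linearly parametrized geodesics. Its graph $C_j$ is therefore closed and convex in $X$. Next put

$$\varphi_s(t,v)=\frac{2b}{t_1}\,t-(\sigma v_s\,|\,v),\qquad g_1=\max\Big\{0,\ \max_{1\le s\le K}\frac r{\mu_s}\varphi_s\Big\},\qquad g_2=g_3=0.$$

Define $f_j(q,z)=g_j(q)$ for $(q,z)\in C_j$, and $f_j=+\infty$ elsewhere. These functions are nonnegative, convex and lower semicontinuous, and they all vanish at $((0,0),o)$. Take the anchor

$$u=((u_0,0),o),\qquad u_0=1+\sum_{j=1}^3\frac{\beta_jk_j}{t_j}.$$

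Then $D\le u_0$, and $u_0$ is bounded in terms of the weights alone.

We will show that $x(r,\mu_s)$ is the point

$$x^s=((1,v_s),z_s),\qquad z_s=[\eta,0,\eta Lv_s]=[\eta,5\pi/2,\eta L\omega v_s].$$

**Step 5** We show that

$$J^j_{\mu_s}x^s=(q_j,\iota_jq_j),\qquad\text{where } q_j=(t_j,\nu_jv_s). \tag{3.8}$$

We have $\iota_jq_j=[\eta|\zeta_j|,\vartheta_j,\eta L\omega_jv_s]$ and $L|\omega_jv_s|<1/8$, so $q_j$ is interior to $Q_j$. We must minimize over $Q_j$ the convex function

$$q\mapsto\mu_sg_j(q)+\tfrac12|q-(1,v_s)|^2+\tfrac12d^2(\iota_jq,z_s).$$

Apply Step 3, using the first representation of $z_s$ for $j=1$ and the second for $j=2,3$. Near $q_j$, the function equals

$$\mu_sg_j(t,v)+\tfrac12(t-1)^2+\tfrac12|v-v_s|^2+\frac r2\Big|\frac t{t_j}\zeta_j-\xi_j'\Big|^2+\frac{rL^2}2\Big|\frac{\omega_j}{\nu_j}v-\omega_j'v_s\Big|^2.$$

By (3.7), the gradient of the quadratic part vanishes at $q_j$ for $j=2,3$. For $j=1$ it equals

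$$\Big(-\frac{2rb}{t_1},\ r\sigma v_s\Big)=-r\nabla\varphi_s.$$

So it suffices to check that $r\varphi_s/\mu_s$ attains the maximum defining $g_1(q_1)$. By (3.4),

$$\varphi_{s'}(q_1)\le0\quad(s'<s),\qquad\varphi_s(q_1)\ge b,\qquad\varphi_{s'}(q_1)\le6b\quad(s'>s).$$

Since $\mu_{s'}\ge6\mu_s$ for $s'>s$, this proves (3.8).

**Step 6** We compute $S_{\mu_s}x^s$. By (3.7) and (3.8), its Euclidean component is

$$\beta_0(1,v_s)+\sum_{j=1}^3\beta_j(t_j,\nu_jv_s)=(1+r)(1,v_s)-r(u_0,0).$$

By (3.5) and Step 3, applied successively for $j=1,2,3$, the $Z$-component of the partial sum $y^{(j)}$ is

$$\Big[\eta|\xi_j|,\ \frac{5\pi j}6,\ \eta L\,\frac{\beta_0+\beta_1\omega_1+\dots+\beta_j\omega_j}{B_j}\,v_s\Big].$$

At each stage the last coordinate has norm less than $\eta/8$, as Step 3 requires. For $j=3$, (3.2) shows that this point is

$$[(1+r)\eta,\ 5\pi/2,\ (1+r)\eta L\omega v_s].$$

It lies on the ray from $o$ through $z_s$, at distance $(1+r)d(o,z_s)$ from $o$. Thus (2.3) holds in both factors, and $x(r,\mu_s)=x^s$.

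Finally,

$$d(x^s,x^{s+1})\ge|v_s-v_{s+1}|\ge\delta\ge\frac{\beta_1^2}{14000\log K}.$$

Rescaling by $1/u_0$ completes the proof. □

The next estimates serve two purposes. They give an upper bound, and they let us fit the example to prescribed parameter sequences. For $x=x(r,\lambda)$ write

$$p_i=J^i_\lambda x,\qquad\rho_i=d(x,p_i),\qquad a=d^2(u,x),\qquad E=\frac1r\sum_{i=0}^N\beta_i\big(\tfrac12\rho_i^2+2\lambda f_i(p_i)\big).$$

Primes refer to $x'=x(r',\lambda')$, and $a_n,E_n$ refer to $x_n$.

**Lemma 3.4** *For every problem, $a+E\le D^2$. If $\lambda\le\lambda'$, then*

$$d^2(x,x')+E\le a'-a+4\frac{r'}rE', \tag{3.9}$$

$$(r+r')\,d^2(x,x')\le(r-r')(a'-a)+\Big(\frac{\lambda'}\lambda-1\Big)rE. \tag{3.10}$$

*Moreover,*

$$d\big(x(r,\lambda),x(r',\lambda)\big)\le D\,|\log(r/r')|. \tag{3.11}$$

*Proof* Put $y=S_\lambda x$. Lemma 2.2(i) and (2.3) give, for every $z\in X$,

$$r\big(d^2(u,z)-a-d^2(x,z)\big)\ge d^2(x,z)+d^2(x,y)-d^2(y,z)=2\langle\overrightarrow{xy},\overrightarrow{xz}\rangle. \tag{3.12}$$

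By (2.2), the right side is at least

$$\sum_i\beta_i\big(\rho_i^2+2\langle\overrightarrow{xp_i},\overrightarrow{p_iz}\rangle\big). \tag{3.13}$$

For $z\in\Gamma$, (2.1) shows that (3.13) is at least $rE$. This proves $a+E\le D^2$.

For $z=x'$, (2.1) and Lemma 2.2(iii) give

$$\langle\overrightarrow{xp_i},\overrightarrow{p_ix'}\rangle=\langle\overrightarrow{xp_i},\overrightarrow{p_ip_i'}\rangle+\langle\overrightarrow{xp_i},\overrightarrow{p_i'x'}\rangle\ge\lambda\big(f_i(p_i)-f_i(p_i')\big)-\rho_i\rho_i'.$$

Since $2\rho_i\rho_i'\le\frac12\rho_i^2+2\rho_i'^2$ and $\lambda\le\lambda'$, the sum (3.13) is at least $rE-4r'E'$. This proves (3.9).

Next, add (3.12) with $z=x'$ to its counterpart for $x'$ with $z=x$. We get

$$(r-r')(a'-a)-(r+r')d^2(x,x')\ge2d^2(x,x')-2\langle\overrightarrow{yy'},\overrightarrow{xx'}\rangle\ge d^2(x,x')-d^2(y,y').$$

Similarly, adding (2.1) for $p_i$ and for $p_i'$, each tested at the other, gives

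$$d^2(p_i,p_i')\le d^2(x,x')+2(\lambda'-\lambda)\big(f_i(p_i)-f_i(p_i')\big).$$

Together with (2.2), these two inequalities prove (3.10).

Finally, $|a'-a|\le2D\,d(x,x')$ and $2|r-r'|/(r+r')\le|\log(r/r')|$. So (3.11) follows from (3.10) with $\lambda'=\lambda$. □

**Theorem 3.5** *For every $N\ge1$, every problem and all monotone parameters, the iterates (1.3) converge to the point of $\Gamma$ nearest to $u$. If $\Lambda<\infty$, then*

$$V_2\le82(1+\Lambda)D^2.$$

*Proof* **Step 1** We recover the convergence stated in [8]. By (3.9),

$$d^2(x_n,x_m)\le a_m-a_n+4D^2r_m/r_n\qquad(n<m).$$

Thus $\liminf_ma_m\ge a_n$ for every $n$, so the bounded sequence $\{a_n\}$ converges. Letting $m\to\infty$ and then $n\to\infty$ shows that $\{x_n\}$ is Cauchy. Since $E_n\le D^2$, both $d(x_n,J^i_{\lambda_n}x_n)$ and $f_i(J^i_{\lambda_n}x_n)$ tend to $0$. The limit therefore lies in $\Gamma$, and its distance from $u$ is at most $D$.

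**Step 2** We sum the energies over dyadic blocks. For each nonempty block $I_k=\{n:2^{-k-1}<r_n\le2^{-k}\}$, put

$$M_k=\max_{n\in I_k}E_n,\qquad O_k=\max\{a_m-a_n:\ n,m\in I_k,\ n\le m\}.$$

Choose one index from each of finitely many blocks whose labels are congruent modulo $4$. For consecutive chosen indices $n<m$ we have $r_m/r_n<1/8$, so (3.9) gives $E_n\le a_m-a_n+E_m/2$. At the last index use $E\le D^2-a$. Adding these inequalities shows that the chosen energies have sum at most $2D^2$. Hence

$$\sum_kM_k\le8D^2. \tag{3.14}$$

Inequality (3.9) also gives $a_n-a_m\le4E_m$ for $n\le m$. So for $n_1\le m_1\le n_2\le\dots\le m_J$,

$$\sum_j(a_{m_j}-a_{n_j})\le D^2+4\sum_jE_{n_j}. \tag{3.15}$$

In particular, $\sum_kO_k\le33D^2$.

**Step 3** Fix a finite increasing sequence of indices. Call a consecutive pair $n<m$ *short* if both indices lie in one block and $\lambda_m\le e\lambda_n$, and *long* otherwise.

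The sum of $\ell_j$ over $j,j+1\in I_k$ is at most $\Lambda$. A long pair inside a block has $\sum_{j=n}^{m-1}\ell_j\ge1$. So each block contains at most $\Lambda+1$ left endpoints and at most $\Lambda+1$ right endpoints of long pairs. By (3.9), (3.14) and (3.15),

$$\sum_{\rm long}d^2(x_n,x_m)\le D^2+8(\Lambda+1)\sum_kM_k\le(65+64\Lambda)D^2.$$

For a short pair in $I_k$, (3.10) and the bound $e^t-1\le2t$ on $[0,1]$ give

$$d^2(x_n,x_m)\le2^k(r_n-r_m)\,O_k+2M_k\sum_{j=n}^{m-1}\ell_j.$$

Therefore

$$\sum_{\rm short}d^2(x_n,x_m)\le\tfrac12\sum_kO_k+2\Lambda\sum_kM_k\le(17+16\Lambda)D^2.$$

Adding the two estimates proves the theorem. □

**Theorem 3.6** *Let $N\ge3$ and fix the weights. There are $c>0$ and $C\ge1$, depending only on the weights, with the following property. If $K\ge2$ and the monotone parameters satisfy $\Lambda_\infty>CK\log K$, then there are a problem in a locally compact Hadamard space, with $D\le1$, and indices $n_1<\dots<n_K$ such that*

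$$d(x_{n_s},x_{n_{s+1}})\ge\frac c{\log K}\qquad(1\le s<K).$$

*In particular, if $\Lambda_\infty$ is finite and sufficiently large, some problem with $D\le1$ has*

$$V_2\ge c'\,\frac{\Lambda_\infty}{\log^3\Lambda_\infty},$$

*where $c'>0$ depends only on the weights.*

*Proof* Take $c_0$ and $r^*$ from Theorem 3.3, and put $M=\lceil4c_0^{-1}\log K\rceil$. Choose $C\ge1$ so that $M(3K+1)\le CK\log K$ for all $K\ge2$. By hypothesis, there is an $n$ with $r_n\le r^*$ and $\Lambda_n\ge M(3K+1)$.

Partition $[r_n/2,r_n]$ into $M$ intervals of equal logarithmic length. This divides the indices $j\ge n$ with $r_j\ge r_n/2$ into at most $M$ runs of consecutive integers. At most $M-1$ terms of $\Lambda_n$ join different runs, and each term is at most $1$. So the terms $\ell_j$ inside some run have sum at least $3K$.

Let $n_1$ be the first index of that run. Given $n_s$, let $n_{s+1}$ be the first index for which $\sum_{j=n_s}^{n_{s+1}-1}\ell_j\ge2$. Each such sum is less than $3$. We thus obtain $n_1<\dots<n_K$ within the run, with

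$$\lambda_{n_{s+1}}\ge e^2\lambda_{n_s}>6\lambda_{n_s}.$$

Apply Theorem 3.3 with $r=r_{n_1}$ and $\mu_s=\lambda_{n_s}$. By (3.11),

$$d\big(x_{n_s},x(r,\mu_s)\big)\le\frac1M\le\frac{c_0}{4\log K}.$$

The first assertion follows with $c=c_0/2$. For the second, take $K=\lfloor\Lambda_\infty/(2C\log\Lambda_\infty)\rfloor$ and use $V_2\ge(K-1)c^2/\log^2K$. □

**Corollary 3.7** *Fix $N\ge3$, the weights and monotone parameters. The following are equivalent:*

(i) *$\Lambda<\infty$;*

(ii) *$V_2$ is bounded uniformly over all problems with $D\le1$;*

(iii) *$\mathcal F_\varepsilon$ is bounded by one polynomial in $1/\varepsilon$ for all problems with $D\le1$;*

(iv) *for each problem there is a finite $p$ with $V_p<\infty$.*

*If $\Lambda=\infty$, then for every sufficiently small $\varepsilon$ some problem in a locally compact Hadamard space, with $D\le1$, has*

$$\mathcal F_\varepsilon\ge\exp(c''/\varepsilon),$$

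*where $c''>0$ depends only on the weights.*

*Proof* By Theorem 3.5, (i) implies the other three statements.

Now suppose that $\Lambda=\infty$, so that $\Lambda_\infty=\infty$. Theorem 3.6 with $K=\lfloor e^{c/\varepsilon}\rfloor$ gives $\mathcal F_\varepsilon\ge K-1$. This proves the last assertion and shows that (ii) and (iii) fail.

To see that (iv) fails, take for each $k\ge1$ the problem of Theorem 3.6 with $K=2^{k^2}$, rescaled by $2^{-k}$. Denote it by $(X_k,u_k,f_{1,k},\dots,f_{N,k})$, and choose a common minimizer $o_k$ with $d(u_k,o_k)\le2^{-k}$. The $\ell^2$ product

$$X=\Big\{(z_k)\in\prod_kX_k:\ \sum_kd^2(z_k,o_k)<\infty\Big\}$$

is an Hadamard space containing $u=(u_k)$. The functions $f_i((z_k))=\sum_kf_{i,k}(z_k)$ are nonnegative, convex and lower semicontinuous. They vanish at $(o_k)$, so $D\le1$.

The resolvents in $X_k$ are nonexpansive and fix $o_k$. Applying them coordinatewise therefore gives a point of $X$, which is the value of the resolvent in $X$. Geodesics are also formed coordinatewise. Hence the $k$th coordinate of $x_n$ is the $n$th iterate of the $k$th problem. For every $p\ge1$ and every $k$,

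$$V_p\ge\big(2^{k^2}-1\big)\Big(\frac{c\,2^{-k}}{k^2}\Big)^p.$$

Letting $k\to\infty$ gives $V_p=\infty$. □

**Remark 3.8** We do not know whether the factor $\log^3\Lambda_\infty$ in Theorem 3.6 can be removed. Nor do we know whether, when $\Lambda=\infty$, there is any finite bound on $\mathcal F_\varepsilon$ valid for all problems with $D\le1$. Our lower bounds do not cover $N\le2$. They also concern only the implicit scheme; the explicit scheme of [8, Theorem 3.7] assumes that $\lambda_n$ converges.

## 4 Applications to the analysis of the scheme

In this section $N\ge3$, the weights are fixed, and all problems satisfy $D\le1$.

### 4.1 Choice of the resolvent parameters

Take $\alpha_n=1/(n+1)$, which satisfies the conditions of [8, Corollary 3.4]. Then $r_n=1/n$ and $\Lambda_n=\sum_{j=n}^{2n-1}\ell_j$.

**Theorem 4.1** *Let $\alpha_n=1/(n+1)$.*

(i) *If $\lambda_n=n^\kappa$ with $\kappa$ sufficiently large, then*

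$$\frac{c\,\kappa}{\log^3\kappa}\le\sup V_2\le82(1+\kappa).$$

*Here the supremum is over all problems, and $c>0$ depends only on the weights.*

(ii) *Suppose that $\lambda_n$ is nondecreasing and $\lambda_{n+1}/\lambda_n$ is bounded. Then a polynomial fluctuation bound holds over all problems if and only if $\sup_n\lambda_{2n}/\lambda_n<\infty$.*

*Proof* In (i), $\Lambda=\Lambda_\infty=\kappa\log2$, so Theorems 3.5 and 3.6 apply. In (ii), $\Lambda_n$ lies between two positive constant multiples of $\log(\lambda_{2n}/\lambda_n)$, so Corollary 3.7 applies. □

For example, $\lambda_n=n^{\log n}$ already permits exponentially many fluctuations. In a Hilbert space, every choice in Theorem 4.1 gives $V_2\le1$.

### 4.2 Rates of metastability

A rate of metastability is a function $\Psi(\varepsilon,g)$ with the following property. For every $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, some $n\le\Psi(\varepsilon,g)$ satisfies $d(x_i,x_j)<\varepsilon$ for all $i,j\in[n,n+g(n)]$.

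In Hilbert spaces, Proposition 2.7 gives a rate for (1.3) that is valid for all monotone parameters: apply the map $n\mapsto n+g(n)$ to $1$ a total of $\lfloor\varepsilon^{-2}\rfloor$ times. For $g\equiv1$ this rate is at most $1+\varepsilon^{-2}$. Unlike the rate for (1.2), it does not extend to Hadamard spaces.

**Theorem 4.2** *Let $\Psi$ be a rate of metastability for (1.3) that is valid for all problems and all monotone parameters. Then, for $g\equiv1$ and $0<\varepsilon\le c_0$,*

$$\Psi(\varepsilon,g)\ge\big\lfloor e^{c_0/\varepsilon}\big\rfloor.$$

*Proof* Apply Theorem 3.3 with $K=\lfloor e^{c_0/\varepsilon}\rfloor$, $r=r^*$ and $\mu_s=6^s$. Take $r_n=r\min\{1,K/n\}$ and $\lambda_n=6^n$. Then $d(x_n,x_{n+1})\ge\varepsilon$ for every $n<K$. □
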